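# Sharp Rates for Deep Convolutional Kernels with Pooling: a Weyl Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional kernel networks rely on pooling between layers, but this pooling destroys the harmonic eigenbasis used in their statistical analysis. We find their eigenvalue asymptotics without diagonalizing them. The result holds at any depth, for any pooling filters, for overlapping patches and for any input density. It requires a first-layer kernel of Sobolev type and entire kernel functions, such as polynomials or exponentials, at higher layers. The number of eigenvalues above $\lambda$ is asymptotic to an explicit constant times $\lambda^{-1/\alpha}\log^{m-1}(1/\lambda)$, where $\alpha$ is the decay exponent on one patch and $m$ is the largest number of disjoint patches that interact. We deduce matching upper and minimax lower bounds for regression, and two-sided estimates of the gain from pooling.

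## 1 Introduction

Convolutional kernel networks (CKNs; Mairal, 2016) alternate patch extraction, kernel maps and pooling. They are accurate on images and can be trained by convex optimization, which makes them a good setting for asking how architecture affects sample complexity.

Bietti (2022) described their function spaces and proved two kinds of generalization bounds. For one layer, his Theorem 8 bounds the excess risk on invariant targets by
$$C|\Omega|\big(\|h\|_2^{2/\alpha}/n\big)^{\frac{2\alpha r}{2\alpha r+1}},\tag{1}$$
where $\Omega$ is the signal domain, $h$ is the pooling filter, and $\alpha,r$ are capacity and source exponents on a patch. The patches must be non-overlapping, independent and uniform on a sphere. For two layers, his Proposition 4 gives only the slow rate $n^{-1/2}$. His Appendix F leaves open the extension of (1) to two layers with pooling and to overlapping patches. With pooling, terms such as $k(x_w,y_u)k(x_w,y_v)$ appear, and products of spherical harmonics are no longer eigenfunctions.

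We settle both questions, at every depth. Our contributions are as follows.

- For polynomial layers, we bound the degrees of freedom at every regularization level and for every distribution of spherical patches (Proposition 2).
- Our main result is a Weyl law with an exact constant for deep CKNs, allowing arbitrary pooling, overlap and input density (Theorem 3).
- We show that kernel ridge regression attains the rate $(\log^{m-1}n/n)^{2\alpha r/(2\alpha r+1)}$. The leading constant is minimax optimal up to a factor depending only on $\alpha$ (Theorem 4).
- For the two-layer example of Bietti (2022), we determine the risk for all pooling filters, up to constants that depend only on the patch kernel (Proposition 5).

**Related work.** Favero et al. (2021) and Misiakiewicz & Mei (2022) analyze one-layer kernels, including overlapping patches, under uniform distributions. The latter treat local pooling on the hypercube, and the spectral sum in (7) below is the analogue of their effective dimension.

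Deep kernels are studied by Scetbon & Harchaoui (2020), Geifman et al. (2022), Xiao (2022) and Cagnetta et al. (2023). These works use products of spherical harmonics and do not give rates in the presence of intermediate pooling. Some of them cover ReLU upper layers, which we do not. Bietti et al. (2021) and Tahmasebi & Jegelka (2023) compute the gain from averaging a kernel over a group, but intermediate pooling is not such an average.

Logarithmic factors of our type appear in tensor product ANOVA models (Lin, 2000), in tensor products of compact operators (Karol' et al., 2008) and in bisingular operators (Battisti, 2012). We borrow the method of freezing coefficients modulo negligible operators from Birman & Solomyak (1977). McDonald et al. (2026) extend their Weyl law to operator-valued classical symbols. The new work here is to control products of repeated or overlapping patches and to identify the part of a deep kernel that remains.

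## 2 Deep Convolutional Kernels

**Signals.** Let $\Omega$ be a finite cyclic group, or a product of such groups, and let $N=|\Omega|$. Pixels lie in a closed connected Riemannian manifold $Z$ of dimension $p\ge1$, and signals lie in $\mathcal X=Z^\Omega$. Fix a shape $S\subset\Omega$ whose translates are distinct. The patch $x_u=(x[u+t])_{t\in S}$ lies in $\mathcal M=Z^S$, which has dimension $d=p|S|$. Two patches $u,v$ are *disjoint* if $u+S$ and $v+S$ are disjoint.

We write $\rho_X$ for the input distribution and $dx,dz$ for normalized volume measures. The setting of (1) is $S=\{0\}$, $Z=\mathbb S^d$ and $\rho_X$ uniform. We call it the *product model*.

**Layers.** The kernel is $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$, with
$$\Psi(x)=A_LM_LP_L\cdots A_1M_1P_1x.$$
Here $P_\ell$ extracts patches of shape $S_\ell$, with $S_1=S$. The operator $M_\ell$ applies the feature map of a kernel $k_\ell$ at each position, and $A_\ell$ convolves with a filter $h_\ell$ and may downsample.

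The first kernel $k=k_1$ is continuous on $\mathcal M$, with RKHS $\mathcal H$ and feature map $\varphi$. For $\ell\ge2$, we allow
$$k_\ell(z,z')=\kappa_\ell(\langle z,z'\rangle)\qquad\text{or}\qquad k_\ell(z,z')=\|z\|\|z'\|\,\kappa_\ell\Big(\frac{\langle z,z'\rangle}{\|z\|\|z'\|}\Big),$$
where $\kappa_\ell$ is a non-constant entire function with nonnegative Taylor coefficients. In the second case we assume that the patches $z$ never vanish. This holds if $k>0$ and the filters are nonnegative and nonzero.

**Spectral notation.** Let $T_K$ and $T_k$ be the integral operators on $L^2(\rho_X)$ and $L^2(\mathcal M)$. Write $\#(\lambda,T)$ for the number of singular values of $T$ above $\lambda$. For $T\succeq0$, the degrees of freedom are $\mathcal N(\lambda,T)=\operatorname{Tr}[T(T+\lambda)^{-1}]$. For $\alpha>1$, put
$$\beta=1/\alpha,\qquad s=\alpha d/2,\qquad \phi_j(\lambda)=\lambda^{-\beta}\log^{j-1}(e+1/\lambda).$$

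**The first-layer kernel.** Our exact constants use the following condition, in which $\Lambda=(1-\Delta_{\mathcal M})^{-s/2}$.

> **(A)** $T_k=\Lambda(cI+C_0)\Lambda$, where $c>0$ and $C_0$ is compact.

It implies that $\mathcal H$ is contained in the Sobolev space $H^s(\mathcal M)$, and that $\#(\lambda,T_k)\sim c_k\lambda^{-\beta}$ for some $c_k>0$. It holds for the Matérn kernels $T_k=(a-\Delta_{\mathcal M})^{-s}$, $a>0$. On a sphere, it holds for any dot-product kernel whose degree-$l$ eigenvalue satisfies $\mu_l\sim cl^{-2s}$.

The next statement puts all these architectures in one form. Proofs are in Appendix B.

**Proposition 1 (Expansion of a CKN).** *There are integers $q_\nu\ge0$ and continuous functions $b_{\nu,\mathbf u}$ on $\mathcal X$ such that $K(x,y)=F_{x,y}(G(x,y))$, where $G(x,y)[u,v]=k(x_u,y_v)$ and*
$$F_{x,y}(G)=\sum_{\nu\ge1}\ \sum_{\mathbf u,\mathbf v\in\Omega^{q_\nu}}b_{\nu,\mathbf u}(x)\,b_{\nu,\mathbf v}(y)\prod_{i=1}^{q_\nu}G[u_i,v_i].\tag{2}$$
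*With $\|b_\nu\|=\max_{\mathbf u}\|b_{\nu,\mathbf u}\|_\infty$, we have $\sum_\nu C^{q_\nu}\|b_\nu\|^\theta<\infty$ for all $C,\theta>0$. If the filters are nonnegative, each $b_{\nu,\mathbf u}$ is identically zero or everywhere positive.*

Thus $F_{x,y}$ is the function that the layers compute from the first-layer Gram matrix when the normalizing factors are held fixed.

## 3 Spectrum of (Deep) Convolutional Kernels

We start with polynomial layers, where a short argument gives a non-asymptotic bound. We then state the exact asymptotics in general.

### 3.1 The Polynomial Case

Suppose $k_\ell(z,z')=\langle z,z'\rangle^{r_\ell}$ for $\ell\ge2$. Put $q=r_2\cdots r_L$, with $q=1$ for one layer. Then
$$K(x,y)=\sum_{\mathbf u,\mathbf v\in\Omega^q}B[\mathbf u,\mathbf v]\prod_{i=1}^qk(x_{u_i},y_{v_i})\tag{3}$$
for a matrix $B\succeq0$ determined by the architecture. By averaging, we take $B$ invariant under simultaneous permutations of the entries of $\mathbf u$ and $\mathbf v$.

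Consider a dot-product kernel $k(z,z')=\sum_l\mu_ld_l\mathcal P_l(\langle z,z'\rangle)$ on $\mathbb S^d$. Here $d_l$ is the dimension of the degree-$l$ harmonics, and $\mathcal P_l$ is the Legendre polynomial with $\mathcal P_l(1)=1$. For $\mathbf l=(l_1,\dots,l_q)$, write $\mu_{\mathbf l}=\prod_i\mu_{l_i}$ and $d_{\mathbf l}=\prod_id_{l_i}$.

**Proposition 2 (Degrees of freedom for polynomial layers).** *Let the patches $x_u\in\mathbb S^d$ have any joint distribution, and set $C_{\mathbf l}[\mathbf u,\mathbf v]=\mathbb E\prod_i\mathcal P_{l_i}(\langle x_{u_i},x_{v_i}\rangle)$. For every $\lambda>0$,*
$$\mathcal N(\lambda,T_K)\le\sum_{\mathbf l}d_{\mathbf l}\,\mathcal N\big(\lambda,\mu_{\mathbf l}B^{1/2}C_{\mathbf l}B^{1/2}\big).\tag{4}$$
*If moreover $\mathcal N(\lambda,T_k)\le C_\kappa\lambda^{-\beta}$ for all $\lambda$, $d\ge2$, and $x_u\ne\pm x_v$ almost surely for $u\ne v$, then*
$$\limsup_{\lambda\to0}\frac{\mathcal N(\lambda,T_K)}{\phi_q(\lambda)}\le C(\alpha,q)\,C_\kappa^q\operatorname{Tr}(B^\beta).$$

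The distribution may be singular, so normalized overlapping patches are allowed. For one layer in the product model, $C_0$ has rank one and $C_l=I$ for $l\ge1$. In that case (4) is the formula from which (1) was derived.

### 3.2 The General Case

Two quantities govern the spectrum.

**Interaction order.** Let $m$ be the largest number of pairwise disjoint patches in a tuple $\mathbf u$ with $b_{\nu,\mathbf u}\not\equiv0$. We assume $m\ge1$. Always $m\le N/|S|$, and $m\le q$ in (3). If the filters are nonnegative and $\kappa_L$ is exponential, then $m$ is the largest number of disjoint patches feeding one unit of layer $L$ that contributes to the output.

**Architecture constant.** Let $\mathcal D$ be the set of ordered $m$-tuples of pairwise disjoint patches, and write $x_{\mathbf u}=(x_{u_1},\dots,x_{u_m})$. Suppose that $\rho_X$ has a density $\rho\in L^1(\mathcal X)$. For $z\in\mathcal M^m$, consider all the ways in which a signal can contain the patches $z$:
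$$\mathcal X_z=\{(\mathbf u,x)\in\mathcal D\times\mathcal X:\ x_{\mathbf u}=z\}.$$
Give this set the measure $\rho_z$ that sums over $\mathbf u$ and integrates the remaining pixels against $\rho(x)$. This measure is finite for almost every $z$. Let $\Xi_z$ be the integral operator on $L^2(\rho_z)$ with kernel
$$\Xi_z\big((\mathbf u,x),(\mathbf v,y)\big)=\frac{\partial^mF_{x,y}}{\partial G[u_1,v_1]\cdots\partial G[u_m,v_m]}\big(G(x,y)\big).$$
We show in Appendix B.3 that this kernel is bounded and positive semidefinite. Define
$$\Gamma=\frac1{m!}\int_{\mathcal M^m}\operatorname{Tr}\big(\Xi_z^{\beta}\big)\,dz.$$

**Theorem 3 (Weyl law for deep CKNs).** *Let $K$ be any kernel from Section 2.*

*(i) If $\mathcal H\subset H^s(\mathcal M)$, there is a constant $C_K$ such that $\mathcal N(\lambda,T_K)\le C_K\phi_m(\lambda)$ for every $\lambda>0$ and every distribution $\rho_X$.*

*(ii) If (A) holds and $\rho_X$ has a density, then $\Gamma<\infty$ and*
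$$\lim_{\lambda\to0}\frac{\#(\lambda,T_K)}{\phi_m(\lambda)}=\gamma\Gamma,\qquad \lim_{\lambda\to0}\frac{\mathcal N(\lambda,T_K)}{\phi_m(\lambda)}=\frac{\pi\beta}{\sin\pi\beta}\,\gamma\Gamma,\qquad \gamma=\frac{c_k^m\beta^{m-1}}{(m-1)!}.\tag{5}$$
*If in addition $k>0$ and the filters are nonnegative, then $\Gamma>0$.*

The power of $\lambda$ is that of a single patch, whatever the depth. Interactions contribute only logarithms, and for a given $m$ the filters act only through $\Gamma$. The density need not be bounded above or below.

**Evaluating the constant.** In (3), suppose that the submatrix $B_{\mathcal D}$ indexed by disjoint $q$-tuples is nonzero. Then $m=q$, and the kernel of $\Xi_z$ is $q!\,B[\mathbf u,\mathbf v]$. Let $R_z$ be the diagonal matrix of the marginal densities of the $x_{\mathbf u}$, $\mathbf u\in\mathcal D$, at $z$. We obtain
$$\Gamma=(q!)^{\beta-1}\int\operatorname{Tr}\big[(R_z^{1/2}B_{\mathcal D}R_z^{1/2})^\beta\big]\,dz>0.\tag{6}$$
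The entries of $B$ with repeated or overlapping patches, which are the ones that obstruct diagonalization, have dropped out.

For one layer without downsampling, and stationary signals with patch density $\rho_0$, this reads
$$\Gamma=\sum_w|\hat h[w]|^{2/\alpha}\int\rho_0(z)^{1/\alpha}dz,\tag{7}$$
where $\hat h$ is the discrete Fourier transform. The asymptotic gain from pooling in this case is therefore unaffected by overlap or by dependence between patches.

## 4 Generalization Properties

**Learning setting.** We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\rho_X$, $\mathbb E[y|x]=f^*(x)$ and $\operatorname{Var}[y|x]\le\sigma^2$, where $\sigma>0$. Kernel ridge regression (KRR) returns the minimizer $\hat f_\lambda$ of $\frac1n\sum_i(y_i-f(x_i))^2+\lambda\|f\|_K^2$. The excess risk of an estimator is $\mathcal E(\hat f)=\mathbb E\|\hat f-f^*\|^2_{L^2(\rho_X)}$.

**Theorem 4 (Optimal rates for deep CKNs).** *Assume the conditions of Theorem 3(ii), with $\Gamma>0$. Let $\frac{\alpha-1}{2\alpha}<r\le\frac12$ and $\mathcal F=\{T_K^rf_0:\|f_0\|_{L^2(\rho_X)}\le R\}$. Set*
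$$\varepsilon_n=R^2\left(\frac{\sigma^2c_k^m\,\Gamma}{(m-1)!\,R^2\,n}\Big(\frac{\log n}{2\alpha r+1}\Big)^{m-1}\right)^{\frac{2\alpha r}{2\alpha r+1}},\qquad\lambda_n=(\varepsilon_n/R^2)^{1/(2r)}.$$
*Then*
$$\sup_{f^*\in\mathcal F}\mathcal E(\hat f_{\lambda_n})\le\Big(1+\frac{\pi\beta}{\sin\pi\beta}+o(1)\Big)\varepsilon_n.$$
*For Gaussian noise of variance $\sigma^2$, the infimum over all estimators satisfies*
$$\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathcal E(\hat f)\ge\Big(\frac1{1+\pi^2}-o(1)\Big)\varepsilon_n.$$

The proof of the upper bound uses only an upper bound on $\mathcal N$. It therefore also applies under Theorem 3(i), or under Proposition 2 with $q$ in place of $m$, with the constants given there. The range of $r$ is the one in which the proof of (1) applies, since the regularized approximation error used there saturates at $r=1/2$.

**One layer.** In the product model, let $h\ge0$ have unit sum. Take $f^*(x)=\sum_u(T_k^rg_0)(x_u)$ with $g_0$ centered. Then $f^*\in\mathcal F$ with $R^2=N\|g_0\|^2$. By (7), we recover (1) with $\|h\|_2^{2/\alpha}$ replaced by $N^{-1}\sum_w|\hat h[w]|^{2/\alpha}$, which is no larger by Jensen's inequality. Using (4), the same upper bound holds under the capacity condition alone.

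**Two layers.** The class $\mathcal F$ depends on the kernel. To compare architectures on the same targets, we take the example in Proposition 4 of Bietti (2022):
$$f_g(x)=\sum_{u,v\in\Omega}g(x_u,x_v),\qquad\|g\|_{\mathcal H\otimes\mathcal H}\le1.$$

**Proposition 5 (Two-sided gains from pooling).** *In the product model with $N\ge2$, let $k$ be a dot-product kernel with $\mu_l\sim cl^{-2s}$. Take two layers with $k_2(z,z')=\langle z,z'\rangle^2$, $S_2=\Omega$, no downsampling, and nonnegative filters of unit sum. Put $\Theta=\operatorname{Tr}[(B_{\mathcal D}/N)^\beta]$. If $\operatorname{Var}[y|x]=\sigma^2$, then for $n$ large enough,*
$$\inf_{\lambda>0}\sup_{f^*=f_g}\mathcal E(\hat f_\lambda)\asymp N^{\frac2{\alpha+1}}\Big(\frac{\Theta\,\sigma^2\log n}{n}\Big)^{\frac\alpha{\alpha+1}},$$
*with constants depending only on $k$. Moreover,*
$$\Theta\le\sum_{w,w'}\big|\hat h_1[w]\,\hat h_1[w']\,\hat h_2[w+w']\big|^{2/\alpha},$$
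*and $\Theta$ has the following values for the Dirac filter $\delta$ and the global average $\mathbf 1$.*

| $h_1$ | $h_2$ | $\Theta$ | Earlier upper bound on the risk |
|---|---|---|---|
| $\delta$ | $\delta$ | $N(N-1)$ | $N^{2.5}/\sqrt n$ |
| $\delta$ | $\mathbf 1$ | $N-1$ | $N^2/\sqrt n$ |
| $\mathbf 1$ | $\mathbf 1$ | $(1-1/N)^{1/\alpha}$ | $N/\sqrt n$ |

The last column is from Bietti (2022), in the most favorable case of vanishing cross-correlations. The fourth architecture in his table has a kernel proportional to that of the third, so it has the same optimally tuned risk.

For small errors, the required sample size is proportional to $\Theta$ up to constants. Global pooling at the second layer thus saves a factor of order $N$, and global pooling at the first layer saves a factor of order $N^2$. Because the bounds are two-sided, no choice of $\lambda$ removes these gaps.

## 5 Discussion and Concluding Remarks

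The small eigenvalues of a deep CKN come from functions that oscillate on as many disjoint patches as the architecture can couple. This gives rates with the exponent of a single patch, and a constant that measures the effect of every pooling layer.

The exact results have three limits. First, they hold for a fixed architecture as $n\to\infty$, and lower powers of the logarithm may dominate at practical sample sizes when $m$ is large. Second, condition (A) excludes Gaussian and arc-cosine first layers, for which we prove only the upper bounds. Third, the upper kernels must be entire. Some restriction of this kind is needed, since ReLU upper layers change the power of $\lambda$ (Cagnetta et al., 2023).

## A Further Background

We identify kernels with their integral operators. For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite. This order is preserved by products of positive semidefinite kernels and implies the operator order. If a feature map is a sum of $J$ maps, its kernel is at most $J$ times the sum of their kernels.

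Write $\phi=\phi_m$ and $\overline D(T)=\limsup_{\lambda\to0}\#(\lambda,T)/\phi(\lambda)$. We write $D(T)$ when the limit exists, and call $T$ *negligible* if $\overline D(T)=0$. We use four standard facts.

**(F1) Degrees of freedom.** The map $T\mapsto\mathcal N(\lambda,T)$ is monotone and concave. It is countably subadditive, because $\operatorname{Tr}[T_i(T+\lambda)^{-1}]\le\mathcal N(\lambda,T_i)$ when $0\preceq T_i\preceq T$. Also $\#\le2\mathcal N$, and
$$\mathcal N(\lambda,T)=\int_0^\infty\#(\lambda t,T)(1+t)^{-2}dt.$$
For all $b,\lambda>0$,
$$\phi_j(\lambda/b)\le b^\beta(1+\log_+b)^{j-1}\phi_j(\lambda)\le C(b^\beta+b)\phi_j(\lambda).\tag{8}$$
By dominated convergence, a limit or asymptotic upper bound for $\#/\phi_j$ passes to $\mathcal N/\phi_j$, multiplied by $\int_0^\infty t^{-\beta}(1+t)^{-2}dt=\pi\beta/\sin\pi\beta$.

**(F2) Perturbations.** Ky Fan's inequalities bound both $\#(\lambda+\lambda',T+T')$ and $\#(\lambda\lambda',TT')$ by $\#(\lambda,T)+\#(\lambda',T')$. Since $\phi(a\lambda)\sim a^{-\beta}\phi(\lambda)$, they give
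$$\overline D(T+T')\le2\overline D(T)+2\overline D(T'),\qquad\overline D(V^*V')\le2\sqrt{\overline D(V^*V)\,\overline D(V'^*V')},$$
whenever the quantities on the right are finite. They also show that if $\overline D(T-T_j)\to0$ and $D(T_j)\to a$, then $D(T)=a$. Negligible operators remain negligible after multiplication by bounded operators.

**(F3) Tensor products** (see Karol' et al., 2008). If $\lambda^\beta\#(\lambda,T_i)\to c_i\ge0$ for $i\le j$, then
$$\#(\lambda,T_1\otimes\cdots\otimes T_j)/\phi_j(\lambda)\to\frac{\beta^{j-1}}{(j-1)!}\prod_ic_i.$$
The corresponding inequality holds for upper limits. Indeed, the $a$-th singular value of $T_i$, raised to the power $\beta$, is $(c_i+o(1))/a$. The number of positive integer tuples with $a_1\cdots a_j\le Y$ is asymptotic to $Y\log^{j-1}Y/(j-1)!$, and tuples with a bounded coordinate contribute a lower order.

**(F4) Local Weyl law.** A classical pseudodifferential operator $P$ of order $-2s$ on $\mathcal M$, with principal symbol $\mathfrak p$, satisfies
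$$\lambda^\beta\#(\lambda,P)\to\frac1{d(2\pi)^d}\int_{S^*\mathcal M}|\mathfrak p|^\beta$$
(Birman & Solomyak, 1977; Ponge, 2021, Theorem 6.1). Approximating the compact operator in (A) by finite-rank operators shows that $\#(\lambda,\Lambda C_0\Lambda)=o(\lambda^{-\beta})$. Hence, under (A), for smooth functions $\chi,\chi'$,
$$\lambda^\beta\#(\lambda,\chi T_k\chi')\to c_k\int|\chi\chi'|^\beta dz.$$

## B Proofs

### B.1 Proof of Proposition 1 (expansion of a CKN)

We show by induction that, after each operation following $P_1$, the feature at position $w$ has the form
$$\bigoplus_\nu\sum_{\mathbf u\in\Omega^{q_\nu}}b^w_{\nu,\mathbf u}(x)\,\varphi(x_{u_1})\otimes\cdots\otimes\varphi(x_{u_{q_\nu}}),$$
where the indices $\nu$ and degrees $q_\nu$ do not depend on $w$, and the stated summability holds. This is clear after $M_1$. Pooling takes finite linear combinations over $w$, and patch extraction takes finite direct sums. Both preserve the form.

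If $\kappa_\ell(t)=\sum_jc_jt^j$, a feature map for $k_\ell$ is $\bigoplus_j\sqrt{c_j}\,a(z)^{1-j}z^{\otimes j}$, with $a(z)=1$ or $a(z)=\|z\|$. By compactness, $a$ is bounded above and below on the patches that occur. The new indices are tuples $(\nu_1,\dots,\nu_j)$, for which degrees add and coefficients multiply. The new sum is therefore at most $\sum_jc_j^{\theta/2}C_1^{j+1}$ for some finite $C_1$. It converges because $c_j^{1/j}\to0$.

Absorbing the output position into $\nu$ gives (2). With nonnegative filters, each step uses only sums and products of nonnegative constants and positive functions. ∎

### B.2 Proof of Proposition 2 (polynomial layers)

Let $Y_{\mathbf l,j}$, $j\le d_{\mathbf l}$, be the products of orthonormal harmonics of degrees $\mathbf l$. Then $K$ is the sum of the kernels
$$\mu_{\mathbf l}\sum_{\mathbf u,\mathbf v}B[\mathbf u,\mathbf v]\,Y_{\mathbf l,j}(x_{\mathbf u})Y_{\mathbf l,j}(y_{\mathbf v}).$$
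Each has the nonzero eigenvalues of $\mu_{\mathbf l}B^{1/2}C_{\mathbf l,j}B^{1/2}$, where $C_{\mathbf l,j}[\mathbf u,\mathbf v]=\mathbb E\,Y_{\mathbf l,j}(x_{\mathbf u})Y_{\mathbf l,j}(x_{\mathbf v})$. By the addition formula, the average of $C_{\mathbf l,j}$ over $j$ is $C_{\mathbf l}$. Subadditivity and concavity of $\mathcal N$ give (4).

The matrix $C_{\mathbf l}$ has unit diagonal and satisfies $C_{\mathbf l}\preceq N^qI$. For $d\ge2$, we have $|\mathcal P_l|\le1$ and $\mathcal P_l\to0$ on $(-1,1)$. Hence $C_{\mathbf l}\preceq2I$ once $\min_il_i\ge l_0$, for some $l_0$. These indices contribute at most $\mathcal N(\lambda,2B\otimes T_k^{\otimes q})$. Since $\#(\lambda,T_k)\le2C_\kappa\lambda^{-\beta}$, (F3) and (F1) give the claimed bound for them. The other indices involve a finite-rank tensor factor, and contribute $o(\phi_q)$ by (F3). ∎

### B.3 Proof of Theorem 3 (Weyl law)

For $\eta>0$, split the Mercer expansion as $k=k^-+k^+$, where $k^-$ contains the finitely many eigenvalues above $\eta$. Correspondingly, $\varphi=\varphi^-\oplus\varphi^+$. We will show that only terms with exactly $m$ factors $k^+$, placed on disjoint patches, contribute to the limit. The first lemma controls all other terms.

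**Lemma 6 (Products of patch kernels).** *Assume $\mathcal H\subset H^s(\mathcal M)$. Let $\mathbf u\in\Omega^q$ contain at most $m$ pairwise disjoint patches. Consider $K_{\mathbf u}(x,y)=\prod_ik(x_{u_i},y_{u_i})$ on $L^2(\varrho)$, where $\varrho$ is any measure on $\mathcal X$ of finite mass $|\varrho|>0$.*

*(a) $\mathcal N(\lambda,K_{\mathbf u})\le C^{q+1}\phi(\lambda/|\varrho|)$ for all $\lambda>0$, with $C$ independent of $q,\mathbf u,\varrho$.*

*(b) If $\mathbf u$ contains at most $m-1$ pairwise disjoint patches, then $K_{\mathbf u}$ is negligible.*

*(c) If more than $m$ factors $k$ are replaced by $k^+$, the resulting kernel has $\overline D\to0$ as $\eta\to0$.*

*Proof.* By scaling, assume $|\varrho|=1$. The case $q=0$ is a constant kernel, so let $q\ge1$.

*Step 1: comparison with a torus.* Choose finitely many charts of $Z$ with pairwise disjoint images in $\mathbb T^p$. Choose a Borel partition of $Z$ with one piece relatively compact in each chart. Applying the charts piecewise defines $\iota:Z\to\mathbb T^p$, which we apply to patches pixel by pixel.

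For each product chart of $\mathcal M$, multiply $f$ by a smooth cutoff equal to one on the product piece, and transport the result to $\mathbb T^d$. Let $Ef$ be the sum of these functions. The map $E$ is bounded on $L^2$ and on $H^s$, and $(Ef)\circ\iota=f$ for continuous $f$.

Put $w(\xi)=(1+|\xi|^2)^{-s}$ on $\mathbb Z^d$. The inclusion $\mathcal H\subset H^s$ is continuous by the closed graph theorem, so $\sum_\xi|\widehat{Ef}(\xi)|^2/w(\xi)\le C\|f\|_{\mathcal H}^2$. The inclusion theorem of Aronszajn (1950) gives
$$k(z,z')\preceq C\sum_\xi w(\xi)e^{i\xi\cdot(\iota z-\iota z')}.$$
Functions in the RKHS of $k^+$ also satisfy $\|f\|^2_{L^2}\le\eta\|f\|_{\mathcal H}^2$. The same bound therefore holds for $k^+$ with weight $\min(w,\eta)$ and with $C$ independent of $\eta$.

Let $w_i$ be the weight of the $i$-th factor. For a nonnegative sequence $a$, put $\bar n(\lambda,a)=\sum_j\min(1,a_j/\lambda)$. Multiply the kernel bounds and apply subadditivity to the Fourier terms, each of which has rank one and constant modulus. This gives
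$$\mathcal N(\lambda,K_{\mathbf u})\le C^q\,\bar n(\lambda,W),\qquad W(\omega)=\sum_{\xi^1+\dots+\xi^q=\omega}\ \prod_iw_i(\xi^i).$$
Here $\xi^i\in(\mathbb Z^p)^\Omega$ is supported on $u_i+S$, and $\omega$ is supported on the union of the patches.

*Step 2: assigning pixels to factors.* In each summand of $W(\omega)$, assign every pixel $t$ of the union to an index $i$ with $t\in u_i+S$ for which $|\xi^i_t|$ is largest. Then $|\xi_t^i|\ge|\omega_t|/q$. Let $J_i\subset u_i+S$ be the set assigned to $i$, and let $\zeta^i$ denote the other coordinates of $\xi^i$. If $J_i\neq\emptyset$, then
$$w_i(\xi^i)\le q^{2s}w_i(\omega_{J_i},\zeta^i).$$
At most $N$ of the sets $J_i$ are nonempty. Given $\omega$ and the assignment, the $\zeta^i$ determine the summand. Therefore
$$W(\omega)\le q^{2sN}\sum_{(J_i)}\prod_iv_i(\omega_{J_i}),\qquad v_i(\omega_{J_i})=\sum_\zeta w_i(\omega_{J_i},\zeta).\tag{9}$$
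There are at most $q^N$ assignments. Each contributes a tensor product of sequences, because the $J_i$ partition the union.

*Step 3: counting.* Call $i$ *full* if $J_i=u_i+S$. The full patches are pairwise disjoint, so their number $j$ is at most $m$. For a full index, $v_i\le w$.

For any other index, $d'=p|J_i|<d$ and $v_i(\omega)\le C(1+|\omega|)^{-(2s-d+d')}$ on $\mathbb Z^{d'}$. Since
$$\beta(2s-d+d')-d'=(1-\beta)(d-d')>0,$$
we have $\sum v_i^\beta\le C$. If $w_i=\min(w,\eta)$, this sum tends to zero with $\eta$ by dominated convergence.

Let $b$ be the tensor product of the non-full sequences, so that $\sum b^\beta+\sum b\le C^q$. For $j\ge1$, (F3) and (8) give $\bar n(\lambda,w^{\otimes j})\le C\phi_j(\lambda)$ for all $\lambda$. Thus
$$\bar n(\lambda,w^{\otimes j}\otimes b)=\sum_a\bar n(\lambda/b_a,w^{\otimes j})\le C\phi_j(\lambda)\sum_a(b_a^\beta+b_a).$$
For $j=0$, $\bar n(\lambda,b)$ is at most $\lambda^{-\beta}\sum b^\beta$, and it is $o(\lambda^{-\beta})$ by dominated convergence.

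Now $\bar n$ is subadditive and $q^{(2s+1)N}\le C^q$, so (9) proves (a). In (b), every assignment has $j<m$. In (c), every assignment leaves some factor $k^+$ non-full, so $\sum_a(b_a^\beta+b_a)\to0$. ∎

From now on, assume (A) unless stated otherwise. For $\mathbf u\in\mathcal D$, define $V_{\mathbf u}:\mathcal H^{\otimes m}\to L^2(dx)$ by $V_{\mathbf u}g(x)=g(x_{\mathbf u})$. For $a\in L^1(\mathcal X)$, let $V_{\mathbf u}^*aV_{\mathbf v}$ be the operator of the form $\int a(x)g(x_{\mathbf u})g'(x_{\mathbf v})dx$. Lemma 6(a) with $\varrho=|a|\,dx$, together with (F2), gives
$$\overline D(V_{\mathbf u}^*aV_{\mathbf v})\le C\|a\|_{L^1}^\beta\qquad(\mathbf u,\mathbf v\in\mathcal D).\tag{10}$$

The next lemma shows that different sets of patches decouple, even when they cover the same pixels.

**Lemma 7 (Asymptotic orthogonality).** *If $\mathbf u,\mathbf v\in\mathcal D$ are not permutations of each other, then $V_{\mathbf u}^*aV_{\mathbf v}$ is negligible for every $a\in L^1(\mathcal X)$.*

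*Proof.* By (10), linearity and density, we may take $a(x)=\prod_t\chi_t(x[t])$ with smooth $\chi_t$. Each factor can be absorbed into $g$ or $g'$, or integrated out. Multiplication by such factors is bounded from $\mathcal H^{\otimes m}$ to $H^s(\mathcal M)^{\otimes m}$. It therefore suffices to treat $a=1$ on the latter space.

Let $(e_j)_{j\ge1}$ be the Laplace eigenbasis of $Z$, with $e_1=1$. The $j$-th eigenvalue of $1-\Delta_Z$ is of order $j^{2/p}$. Let $I$ be the set of pixels covered by both tuples, and let $P$ range over their $2m$ patches, counted with multiplicity.

In the product bases, two vectors have nonzero pairing only if they give the same function $\prod_te_{j_t}(x[t])$. This forces $j_t=1$ outside $I$. The singular values are thus indexed by these $(j_t)$, and are of order
$$\prod_P\big(\max_{t\in P}j_t\big)^{-s/p}.$$

Set $l_t=\lfloor\log_2j_t\rfloor$, $|l|=\sum_tl_t$, and $\delta=\sum_P\sum_{t\in P}(\max_Pl-l_t)$. Each $l$ corresponds to $2^{|l|}$ indices. Each pixel of $I$ lies in exactly two patches, so $|S|\sum_P\max_Pl=2|l|+\delta$. A singular value above $\lambda$ therefore requires
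$$|l|+\delta/2\le Y:=\beta\log_2(1/\lambda)+C.$$

Connect two covered pixels if they share a patch. On each connected component, $l$ varies by at most $\delta$. On a component not contained in $I$, its minimum is zero. Let $f$ be the number of components contained in $I$. Each of these is a union of patches of $\mathbf u$, and also a union of patches of $\mathbf v$. If $f=m$, each would be a single patch of both, contrary to the hypothesis. Hence $f\le m-1$.

Suppose $f\ge1$. Given $|l|$ and $\delta$, the vector $l$ is determined by its offsets from the component minima and by $f-1$ of those minima. The number of singular values above $\lambda$ is then at most
$$\sum_{\delta\ge0}(1+\delta)^N\sum_{0\le i\le Y-\delta/2}2^i(1+i)^{f-1}=O(2^YY^{m-2}).$$
If $f=0$, then $|l|\le N\delta$, and the number is at most
$$\sum_{\delta\ge0}(1+\delta)^N\min(2^{N\delta},2^{Y-\delta/2})=o(2^Y).$$
Both bounds are $o(\phi(\lambda))$. ∎

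For a permutation $\pi$ of $\{1,\dots,m\}$, write $\pi\mathbf u=(u_{\pi(1)},\dots,u_{\pi(m)})$, and define $\pi z$ in the same way.

**Lemma 8 (Weyl law for the principal part).** *Let $E$ be a finite-dimensional Euclidean space, and let $a_{\mathbf u}:\mathcal X\to E$, $\mathbf u\in\mathcal D$, be bounded and measurable. Set*
$$K_a(x,y)=\sum_{\mathbf u,\mathbf v\in\mathcal D}\langle a_{\mathbf u}(x),a_{\mathbf v}(y)\rangle\prod_{i=1}^mk(x_{u_i},y_{v_i}).$$
*Put $\hat a(\mathbf u,x)=(a_{\pi\mathbf u}(x))_\pi\in E^{m!}$ and $W(z)=\int_{\mathcal X_z}\hat a\hat a^\top d\rho_z$. Then*
$$D(K_a)=\frac\gamma{m!}\int\operatorname{Tr}\big(W(z)^\beta\big)dz.$$

*Proof. Step 1: reduction to a form on $\mathcal M^m$.* The nonzero eigenvalues of $K_a$ are those of the form
$$g\mapsto\int\Big|\sum_{\mathbf u}\langle a_{\mathbf u}(x),g(x_{\mathbf u})\rangle\Big|^2\rho(x)\,dx$$
on $\mathcal H^{\otimes m}\otimes E$. By Lemma 7, we may drop the cross terms between tuples that are not permutations of each other.

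Write $\hat g(z)=(g(\pi z))_\pi$. For an integrable matrix weight $U$, put $Q_U(g)=\int\langle\hat g,U\hat g\rangle dz$. The remaining form is $Q_W/m!$, and $W$ is integrable. Applying (10) to each matrix entry gives
$$\overline D(Q_U)\le C\|U\|_{L^1}^\beta.\tag{11}$$

*Step 2: freezing the weight.* Partition $\mathcal M$, up to a null set, into finitely many small open cells $O_j$. For increasing tuples $\mathbf j=(j_1<\dots<j_m)$, put $O_{\mathbf j}=\prod_iO_{j_i}$, and let $O$ be their union. Let $O'$ be the set of points with two coordinates in the same cell. Its measure tends to zero with the mesh.

Permuting $z$ permutes the blocks of $\hat g(z)$ and $W(z)$ in the same way. So $\langle\hat g,W\hat g\rangle$ and $\operatorname{Tr}W^\beta$ are symmetric in $z$, and
$$Q_W/m!=Q_{\mathbb 1_OW}+Q_{\mathbb 1_{O'}W}/m!.$$

Let $W_{\mathbf j}$ be the mean of $W$ on $O_{\mathbf j}$. Choose $\chi_j\in C_c^\infty(O_j)$ with values in $[0,1]$, and set
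$$W'=\sum_{\mathbf j}\chi_{\mathbf j}^2W_{\mathbf j},\qquad\chi_{\mathbf j}=\chi_{j_1}\otimes\cdots\otimes\chi_{j_m}.$$
Let the mesh tend to zero, and take $\chi_j$ close enough to $\mathbb 1_{O_j}$ that $\|W'-\mathbb 1_OW\|_{L^1}\to0$. By (11), $\overline D(Q_W/m!-Q_{W'})\to0$.

For positive semidefinite matrices of fixed size, $|\operatorname{Tr}U^\beta-\operatorname{Tr}U'^\beta|\le C\|U-U'\|^\beta$. Hence $\int\operatorname{Tr}W'^\beta\to\frac1{m!}\int\operatorname{Tr}W^\beta$. By (F2), it remains to prove that $D(Q_{W'})=\gamma\int\operatorname{Tr}W'^\beta$.

*Step 3: the frozen form.* Define $(Vg)_{\mathbf j,\pi}(z)=\chi_{\mathbf j}(z)g(\pi z)$ and $\mathbb W=\bigoplus_{\mathbf j}W_{\mathbf j}$. Then $Q_{W'}=V^*\mathbb WV$ has the nonzero eigenvalues of $\mathbb W^{1/2}VV^*\mathbb W^{1/2}$. Up to permutations of the variables, the block of $VV^*$ indexed by $(\mathbf j,\pi)$ and $(\mathbf j',\pi')$ is
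$$I_E\otimes\bigotimes_{i=1}^m\chi_{j_{\pi(i)}}T_k\,\chi_{j'_{\pi'(i)}}.$$
Both tuples are strictly increasing. So unless $(\mathbf j,\pi)=(\mathbf j',\pi')$, some factor has cutoffs with disjoint supports, and the block is negligible by (F4) and (F3). Removing these blocks leaves
$$\bigoplus_{\mathbf j}W_{\mathbf j}\otimes\bigotimes_i\chi_{j_i}T_k\chi_{j_i}.$$
By (F4) and (F3), its value of $D$ is $\gamma\sum_{\mathbf j}\operatorname{Tr}(W_{\mathbf j}^\beta)\int\chi_{\mathbf j}^{2\beta}=\gamma\int\operatorname{Tr}W'^\beta$. ∎

**Proof of Theorem 3(i).** Here we assume only $\mathcal H\subset H^s$. Let $K_\nu$ be the $\nu$-th term of $K$ in (2). Then
$$K_\nu(x,y)\preceq N^{q_\nu}\sum_{\mathbf u}b_{\nu,\mathbf u}(x)b_{\nu,\mathbf u}(y)K_{\mathbf u}(x,y).$$
Apply Lemma 6(a) with $\varrho=b_{\nu,\mathbf u}^2\rho_X$ to each nonzero term, and use (8). We obtain
$$\mathcal N(\lambda,K_\nu)\le C^{q_\nu+1}\big(\|b_\nu\|^{2\beta}+\|b_\nu\|^2\big)\phi(\lambda).$$
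The coefficients are summable by Proposition 1, so subadditivity proves (i). It also shows that
$$\overline D\Big(\sum_{\nu>\nu_0}K_\nu\Big)\to0\qquad(\nu_0\to\infty).\tag{12}$$

**Proof of Theorem 3(ii).** Fix $\nu_0$. The splitting $\varphi=\varphi^-\oplus\varphi^+$ gives $K_\nu=\sum_{I\subset\{1,\dots,q_\nu\}}K_{\nu,I}$, where $K_{\nu,I}$ has the feature map
$$\sum_{\mathbf w}b_{\nu,\mathbf w}(x)\bigotimes_{i\in I}\varphi^+(x_{w_i})\otimes\bigotimes_{i\notin I}\varphi^-(x_{w_i}).\tag{13}$$
We sort the terms with $\nu\le\nu_0$ into three groups.

1. If $|I|>m$, bound $k^-$ by $k$ in each summand. Lemma 6(c) shows that $\overline D(K_{\nu,I})\to0$ as $\eta\to0$.
2. Consider a summand of (13) with $|I|<m$, or with $|I|=m$ and $\mathbf w_I\notin\mathcal D$. Since $\varphi^-$ is finite-dimensional, its kernel is bounded by a finite sum of kernels $a(x)a(y)K_{\mathbf w_I}(x,y)$ with $a$ bounded. These are negligible by Lemma 6(b). By (F2), deleting such summands changes $K_{\nu,I}$ by a negligible operator.
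3. The remaining summands form a kernel $K_a$ as in Lemma 8, with $k^+$ in place of $k$ and
$$a_{\mathbf u}(x)=\bigoplus_{\nu\le\nu_0}\ \bigoplus_{|I|=m}\ \sum_{\mathbf w:\,\mathbf w_I=\mathbf u}b_{\nu,\mathbf w}(x)\bigotimes_{i\notin I}\varphi^-(x_{w_i}).\tag{14}$$

The eigenfunctions of $k^-$ lie in $H^s=\operatorname{Range}\Lambda$, so $k^+$ satisfies (A) with the same $c_k$. Let $\Xi_z^{\nu_0,\eta}$ be the operator on $L^2(\rho_z)$ with kernel $\langle\hat a(\mathbf u,x),\hat a(\mathbf v,y)\rangle$. It has the same nonzero eigenvalues as $W(z)$. Lemma 8 therefore gives
$$D(K_a)=\gamma\,\Gamma_{\nu_0,\eta},\qquad\Gamma_{\nu_0,\eta}=\frac1{m!}\int\operatorname{Tr}\big[(\Xi_z^{\nu_0,\eta})^\beta\big]dz.$$
Up to a negligible operator, $K_a$ equals $\sum_{\nu\le\nu_0,\,|I|=m}K_{\nu,I}\preceq K$. Hence $\gamma\Gamma_{\nu_0,\eta}\le\overline D(K)<\infty$.

To identify the limit, let $a^\infty$ be (14) with all $\nu$ included and with $\varphi$ in place of $\varphi^-$. By Proposition 1, this Hilbert-valued map is bounded, and (2) may be differentiated term by term. The $m$ derivatives select an injection from $\{1,\dots,m\}$ to $\{1,\dots,q_\nu\}$, that is, a set $I$ and a permutation $\pi$. Thus
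$$\Xi_z\big((\mathbf u,x),(\mathbf v,y)\big)=\sum_\pi\langle a^\infty_{\pi\mathbf u}(x),a^\infty_{\pi\mathbf v}(y)\rangle.$$
In particular, this kernel is bounded and positive semidefinite.

The maps (14) are orthogonal projections of $a^\infty$, and the projections increase to the identity as $\eta\downarrow0$ and $\nu_0\uparrow\infty$. So $\Xi_z^{\nu_0,\eta}$ increases to $\Xi_z$ in trace norm, and each eigenvalue increases to the corresponding eigenvalue of $\Xi_z$. Monotone convergence gives $\Gamma_{\nu_0,\eta}\uparrow\Gamma<\infty$.

Now apply (F2), first as $\eta\to0$ using item 1, and then as $\nu_0\to\infty$ using (12). This yields $D(K)=\gamma\Gamma$. The limit for $\mathcal N$ follows from (F1).

Finally, suppose that $k>0$ and the filters are nonnegative. Then all terms in the derivative of (2) are nonnegative. By the definition of $m$, there is some $\mathbf u\in\mathcal D$ for which $\Xi_{x_{\mathbf u}}((\mathbf u,x),(\mathbf u,x))>0$ for every $x$. Hence $\int\operatorname{Tr}\Xi_z\,dz>0$, and $\Gamma>0$. ∎

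### B.4 Proof of Theorem 4 (optimal rates)

We have $\log(1/\lambda_n)\sim\log n/(2r+\beta)$. Theorem 3 and the definition of $\varepsilon_n$ give
$$J:=\#(\lambda_n,T_K)\sim n\varepsilon_n/\sigma^2.\tag{15}$$
Also $n\lambda_n/\log n\to\infty$, since $2r+\beta>1$.

**Upper bound.** Let $\bar K=\sup_xK(x,x)$. For $f^*$ in the RKHS, Theorem 1 of Mourtada & Rosasco (2022), in its Hilbert space form, states that
$$\mathcal E(\hat f_\lambda)\le\Big(1+\frac{\bar K}{n\lambda}\Big)^2\inf_f\big\{\|f-f^*\|_{L^2}^2+\lambda\|f\|_K^2\big\}+\Big(1+\frac{\bar K}{n\lambda}\Big)\frac{\sigma^2\mathcal N(\lambda,T_K)}n.$$
This extends by continuity to $f^*$ in the $L^2$ closure of the RKHS. Indeed, changing the target by a function $g$, with the same noise, changes the estimator by a function of expected squared RKHS norm at most $\|g\|^2_{L^2}/\lambda$.

For $f^*\in\mathcal F$, the infimum equals $\lambda\langle f^*,(T_K+\lambda)^{-1}f^*\rangle\le R^2\lambda^{2r}$. Take $\lambda=\lambda_n$ and use (5) and (15).

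**Lower bound.** Let $\psi_1,\dots,\psi_J$ be orthonormal eigenfunctions with eigenvalues above $\lambda_n$, and put $a^2=\varepsilon_n/J$. Every function $\sum_j\theta_j\psi_j$ with $|\theta_j|\le a$ belongs to $\mathcal F$.

Give the $\theta_j$ independent priors with density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$. This prior has Fisher information $\pi^2/a^2$, and the sample has information $n/\sigma^2$ for each coordinate. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk of each coordinate below by the inverse of the sum of these informations. By Bessel's inequality, the minimax risk is at least
$$\frac J{n/\sigma^2+\pi^2J/\varepsilon_n}\sim\frac{\varepsilon_n}{1+\pi^2}.\qquad∎$$

### B.5 Proof of Proposition 5 (gains from pooling)

**The matrix $B$.** Let $H_\ell[a]=\sum_th_\ell[t+a]h_\ell[t]$. Expanding the kernel gives
$$B[\mathbf u,\mathbf v]=N\sum_aH_2[a]\,H_1[u_1-v_1-a]\,H_1[u_2-v_2-a].$$
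Thus $B/N$ is a convolution on $\Omega^2$ with eigenvalues $|\hat h_1[w]\hat h_1[w']\hat h_2[w+w']|^2\le1$. Interlacing gives the upper bound on $\Theta$.

In the three rows of the table, $B/N$ is the orthogonal projection onto, respectively, all functions, functions of $u_1-u_2$, and constants. Restricting to $u_1\ne u_2$ gives the stated values.

**Upper bound.** The constant vector has eigenvalue $N$, so $N^{-1}\mathbb 1\mathbb 1^\top\preceq B\preceq NI$. The first inequality gives $B_{\mathcal D}\ne0$ and $\|f_g\|_K^2\le N$. By (6), $\Gamma=2^{\beta-1}N^\beta\Theta$. Apply Theorem 4 with $r=1/2$ and $R^2=N$. The resulting $\varepsilon_n=N\lambda_n$ has the stated order.

**Lower bound.** Let $\Sigma$ and $\hat\Sigma$ be the population and empirical covariance operators on the RKHS of $K$. Fix $\delta\in(0,1/2]$. The kernel is bounded and $n\lambda_n/\log n\to\infty$. The operator Bernstein inequality (see Rudi et al., 2015) then shows that, with probability tending to one,
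$$(1-\delta)(\Sigma+\lambda_n)\preceq\hat\Sigma+\lambda_n\preceq(1+\delta)(\Sigma+\lambda_n).\tag{16}$$
We work on this event, on which $\Sigma\succeq(\hat\Sigma-\delta\lambda_n)/(1+\delta)$. Given the inputs, the risk for a target $f$ is
$$\langle b_\lambda,\Sigma b_\lambda\rangle_K+\frac{\sigma^2}n\operatorname{Tr}\big[\Sigma\hat\Sigma(\hat\Sigma+\lambda)^{-2}\big],\qquad b_\lambda=\lambda(\hat\Sigma+\lambda)^{-1}f.$$

*Case $\lambda\le\lambda_n$.* By (16), $\hat\Sigma$ has at least $\#(3\lambda_n,T_K)$ eigenvalues $\xi\ge\lambda_n$. Each corresponding unit eigenvector $v$ satisfies $\langle v,\Sigma v\rangle_K\ge\xi/3$, and so contributes at least $1/12$ to the trace. By (5) and (15), the variance is at least $\varepsilon_n/40$ for large $n$.

*Case $\lambda\ge\lambda_n$.* Fix a normalized non-constant spherical harmonic $\psi'$ with eigenvalue $\mu'>0$. Since $\mu_{l+1}/\mu_l\to1$, we can choose a normalized harmonic $\psi$ of higher degree whose eigenvalue $\mu$ satisfies $N\mu\mu'\sim\lambda_n$. Take $g=\sqrt{\mu\mu'}\,\psi\otimes\psi'$, which has norm one. Then
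$$f=f_g=\sqrt{\mu\mu'}\Big(e+\sum_u(\psi\psi')(x_u)\Big),\qquad e=\sum_{u\ne v}\psi(x_u)\psi'(x_v).$$
All the summands are orthogonal. Hence $\|e\|^2_{L^2}=N(N-1)$ and
$$\|f\|_{L^2}^2\le\mu\mu'N\big(N-1+\|\psi'\|_\infty^2\big)\le C\varepsilon_n,$$
where $C$ depends only on $k$.

For the kernel with $B=NI$, the function $e$ is an eigenfunction with eigenvalue $2N\mu\mu'$. Since $B\preceq NI$, Cauchy–Schwarz gives, for large $n$,
$$\langle f,\Sigma(\Sigma+\lambda_n)^{-1}f\rangle_K=\langle f,(T_K+\lambda_n)^{-1}f\rangle_{L^2}\ge\frac{\langle f,e\rangle_{L^2}^2}{\langle e,(T_K+\lambda_n)e\rangle_{L^2}}\ge\frac{\mu\mu'N(N-1)}{2N\mu\mu'+\lambda_n}\ge\frac N7.$$
By (16) and $\|f\|_K^2\le N$, replacing $\Sigma$ by $\hat\Sigma$ lowers the left side by at most $\delta N/(1-\delta)$. For small $\delta$, monotonicity in $\lambda$ therefore gives $\langle f,\hat\Sigma b_\lambda\rangle_K\ge\varepsilon_n/8$ for all $\lambda\ge\lambda_n$.

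Again by (16), $\langle f,\hat\Sigma f\rangle_K\le C'\varepsilon_n$ with $C'=2C+1$. Cauchy–Schwarz yields $\langle b_\lambda,\hat\Sigma b_\lambda\rangle_K\ge\varepsilon_n/(64C')$. Since $\|b_\lambda\|_K^2\le N$,
$$\langle b_\lambda,\Sigma b_\lambda\rangle_K\ge\frac{(64C')^{-1}-\delta}{1+\delta}\,\varepsilon_n.$$
Choose $\delta$ small enough, depending only on $k$. In both cases the conditional risk is then at least a constant multiple of $\varepsilon_n$, on an event of probability tending to one. Taking expectations completes the proof. ∎
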